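# Learning the Delayed Societal Cost Without Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that is Pareto-optimal for performance and fairness on static data can be worse on both counts than another policy once its decisions have reshaped the population. Existing ways to detect this rely on a model of the dynamics, on randomized decisions, or on trying a fine grid of policies. We ask: *how much experimentation does it take to learn the entire post-deployment trade-off when the dynamics are unknown and every decision must follow a deterministic threshold rule?* We allow each individual's score to depend arbitrarily on their own history, provided it has a bounded conditional density. For $H$ rounds, a fixed number $d$ of policy parameters and accuracy $\varepsilon$, we show that

$$H^d\,2^{\sqrt{2d\log_2(1/\varepsilon)}}$$

deployments suffice, up to logarithmic factors. Except at very short horizons, every deterministic learner needs this many. The dependence on $1/\varepsilon$ is smaller than any power and larger than any power of its logarithm. The same experiment involves about $H^d/\varepsilon^2$ individuals, which is optimal even among arbitrary randomized experiments. *Coin flips can therefore save deployments, but in the worst case they reduce the number of people exposed to experimentation by at most logarithmic factors.*

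## 1 Introduction

A decision-maker (DM) and its decision-subjects (DS) usually settle on a policy by inspecting a trade-off between performance and fairness on historical data. Decisions then change the population, and the trade-off changes with it (Liu et al., 2018). Valdrighi et al. (2026) showed that the agreed policy can become *dominated*: a larger fairness weight would have served both parties better. Their conditions concern one step of a specified dynamic and sufficiently small weights. They leave open the extension to many rounds, and how to learn the dynamics without subjecting DS to unfair decisions.

Consider a lender who wants to know which approval threshold works best over many years. Approving loans at random would reveal this, but it would refuse some applicants while approving less qualified ones. The lender could instead announce a threshold, apply it to everybody, and watch what happens. However, each decision affects later scores, which affect later decisions. An applicant has $2^H$ possible decision histories over $H$ rounds, and a threshold rule reveals only one.

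We ask: *can the post-deployment losses of all policies be learned using only threshold rules that the stakeholders already find acceptable, and at what cost?* Our findings are as follows.

1. For a $d$-parameter family of policies, a plan of $\tilde O(H^d2^{\sqrt{2d\log_2(1/\varepsilon)}})$ deployments, fixed in advance, estimates the DM loss and fairness of every policy to accuracy $\varepsilon$ (Theorem 5.1). The dynamics need not be Markov, monotone or parametric.
2. This number is optimal up to logarithmic factors, even for deterministic learners that adapt and see infinite samples. Drawing the announced thresholds at random does not improve the dependence on $\varepsilon$.
3. The plan involves $\tilde O(H^d/\varepsilon^2)$ DS. Every experiment needs $\Omega(H^d/\varepsilon^2)$, including those that randomize individual decisions.
4. In a single population with turnover, where everybody faces the same rule in each round, learning the steady-state losses takes $2^{(1+o(1))\sqrt{2d\log_2(1/\varepsilon)}}$ rounds (Corollary 5.6).

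## 2 Related Work

### 2.1 Fairness and Learning in Dynamic Settings

Kilbertus et al. (2020) showed that threshold rules retrained on their own selective data can remain suboptimal, and proposed stochastic policies. Yin et al. (2023) learn long-term fair policies under a linear Markov model. We instead require that, within a cohort and a round, nobody is rejected while an otherwise identical DS with a lower score is accepted. This is in the spirit of the meritocratic fairness of Joseph et al. (2016).

In performative prediction (Perdomo et al., 2020), Farina and Perdomo (2026) find *stable* mixtures for convex losses in $\tilde O(d\log(1/\varepsilon))$ deployments. Stability does not exclude dominance, so our problem concerns *optimality*. Kim and Perdomo (2023) achieve optimality from randomized data when decisions affect outcomes but not features.

The closest general guarantee is that of Jagadeesan et al. (2022). For Lipschitz distribution maps, their worst-case bounds are of order $\varepsilon^{-d}$ deployments with exact distributions, and $\varepsilon^{-d-2}$ samples. Their model also allows DS to react to the announced rule. We show that both rates improve when DS react only to the decisions they receive.

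### 2.2 Evaluating Policies That Were Not Deployed

We use the causal model of Robins (1986). In this model, under density and continuity conditions, Ghosh and Wager (2025) identify the *derivative* of long-run welfare at a deployed threshold. We recover the whole curve and determine how many deployments that takes. Kearns et al. (1999) evaluate a policy class under general dynamics using random actions, at a cost exponential in $H$. Huang et al. (2022) bound deployments in linear Markov models.

Several of our tools are known. Pooling deterministic policies into one importance-weighted estimator follows Veach and Guibas (1995) and Strehl et al. (2010). Balcan et al. (2020) exploit the fact that one run of a parameterized algorithm reveals its behavior on a whole region of parameters, an idea that also underlies our sample bound. Covering arrays go back to Kleitman and Spencer (1973). Our hard instances hide a gain behind a sequence of decisions, like the combination locks of reinforcement learning (see Jia et al., 2023). To our knowledge, the multiscale plan, its deployment rate and the matching lower bounds are new.

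## 3 Background: Repeated Decisions Under Unknown Dynamics

**Modeling and Notation.** A DS takes part in rounds $t=1,\dots,H$. In round $t$ they present covariates $Z_t$ and a score $X_t\in\mathbb R$. They receive a decision $D_t\in\{0,1\}$ and produce an observed outcome $Y_t$, which may be blank after a rejection. The covariates include a fixed group $G\in\{0,1\}$, whose proportions are known and positive. All spaces are standard Borel. We call $\tau=(Z_t,X_t,D_t,Y_t)_{t\le H}$ the *record* of the DS.

**Assumption 3.1 (Individual dynamics).** DS evolve independently according to common, unknown kernels that do not depend on the decision rule. These kernels give the law of $(Z_t,X_t)$ given the DS's earlier record, and the law of $Y_t$ given that record and $(Z_t,X_t,D_t)$. Given the earlier record and $Z_t$, the score $X_t$ has a density bounded by a known $\bar p\ge1$.

The kernels may depend on the entire history, so hidden traits and delayed effects are allowed. The density bound holds, for example, if each score contains fresh noise with density at most $\bar p$. We write $\Lambda:=2\bar pH$.

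### 3.1 Threshold Policies

A policy $\theta\in\Theta:=[0,1]^d$ accepts when $X_t\ge\varphi(\theta,Z_t)$, for a known measurable $\varphi$. For each $z$, we require $\varphi(\cdot,z)$ to be 1-Lipschitz in the maximum norm. We also require it to be either nondecreasing in all coordinates or nonincreasing in all coordinates. There are two main examples.

*Separate thresholds.* The covariates include a category $i\in\{1,\dots,d\}$, such as the type of loan requested, and $\varphi(\theta,z)=\theta^i$.

*The pre-deployment Pareto-optimal (PO) set.* Let $\theta_{(\lambda)}$ be the static optimum with fairness weight $\lambda$, for $\lambda$ in an agreed range $[\lambda_0,\lambda_1]$. In the setting of Valdrighi et al. (2026, Proposition 5.3), each group's threshold is monotone in $\lambda$, and both are nonincreasing under Rawlsian fairness. When the thresholds are continuous in $\lambda$, index the policies by the total distance the two thresholds have moved. After rescaling scores, this is a family with $d=1$. Under Rawlsian fairness, all its members accept every score that $\theta_{(\lambda_0)}$ accepts.

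### 3.2 Post-Deployment Losses

Let $P_\theta$ be the law of a record when $\theta$ is applied in every round. For a loss $\ell(\tau)\in[0,1]$, put $V_\ell(\theta):=\mathbb E_\theta[\ell]$. The DM loss and group losses are

$$\mathcal L(\theta):=\mathbb E_\theta[\ell^{\rm DM}],\qquad \mathcal U^g(\theta):=\mathbb E_\theta[\ell^{\rm DS}\mid G=g].$$

Fairness $\mathcal F$ is either Rawlsian, $\max\{\mathcal U^0,\mathcal U^1\}$, or egalitarian, $|\mathcal U^1-\mathcal U^0|$. A loss can be any measurable function of the observed record, such as an average cost or the cost of the last round. Valdrighi et al. study last-round costs with $H=2$.

## 4 Problem Formulation: Learning Without Lotteries

**Definition 4.1 (Schedules and deployments).** A *schedule* is a sequence $a=(a_1,\dots,a_H)\in\Theta^H$. A *deployment* announces a schedule to a fresh cohort and applies $a_t$ to all its members in round $t$. We write $P_a$ for the law of their records and identify a policy with its constant schedule.

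Every decision in a deployment is thus made by a policy in the agreed family. A *learner* makes $K$ deployments involving $N$ DS in total, and may choose each schedule using earlier cohorts. In our deployment lower bounds, it even observes the exact law $P_a$ of each deployment.

**Definition 4.2 (Dominance with a margin).** A policy $\theta$ is *$\varepsilon$-dominated* if some $\theta'\in\Theta$ has $\mathcal L(\theta')<\mathcal L(\theta)-\varepsilon$ and $\mathcal F(\theta')<\mathcal F(\theta)-\varepsilon$.

Our upper bounds estimate both objectives for all policies. Our finite-horizon lower bounds hold even for the easier task of finding one policy that is not $\varepsilon$-dominated.

## 5 The Cost of Refusing Coin Flips

### 5.1 Deployments and Decision-Subjects Needed

Let $\Psi_d(\varepsilon):=2^{\sqrt{2d\log_2(1/\varepsilon)}}$. We treat $d$ and $\bar p$ as constants, and tildes hide powers of $\log H$ and $\log(1/\varepsilon)$. Appendix A.6 gives the formal version of our main result.

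> **Theorem 5.1 (Learning the post-deployment trade-off).** Under Assumption 3.1, there is a plan of $\tilde O(H^d\Psi_d(\varepsilon))$ schedules, fixed in advance and involving $\tilde O(H^d/\varepsilon^2)$ DS, that with high probability estimates $\mathcal L$ and $\mathcal F$ within $\varepsilon$ on all of $\Theta$ and returns a policy that is not $\varepsilon$-dominated.
>
> Conversely, take separate thresholds, small $\varepsilon$, and $H\ge1+6d+\log_2\Psi_d(\varepsilon)$. To return such a policy, a deterministic learner with exact laws needs $\tilde\Omega(H^d\Psi_d(\varepsilon))$ deployments. A learner that draws its schedules at random needs $\tilde\Omega(\Psi_d(\varepsilon))$. Every experiment, however it makes decisions, needs $\Omega(H^d/\varepsilon^2)$ DS.

The argument has three steps.

*Step 1: one record informs many policies* (Section 5.2). If $\theta$ would have made all the decisions in a record, that record is evidence about $\theta$, whichever schedule produced it.

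*Step 2: few schedules reproduce almost all records* (Section 5.3). Policies near $\theta$ differ from it only when a score falls close to the threshold. A coarse grid of policies leaves many such close calls, but it has few cells, so we can afford to try many patterns of decisions in each. A fine grid has more cells and fewer close calls. We combine scales, so that a record is missed only if it has too many close calls at every scale.

*Step 3: records that no schedule reproduces can hide dominance* (Section 5.4). With too few schedules, some sequence of decisions on ever closer calls is never tried. That sequence might benefit both stakeholders.

The table summarizes the case $d=1$, which covers the choice of a fairness weight. Its deployment lower bounds are for deterministic learners. All proofs are in Appendix A.

| Experiment | Deployments | DS |
|---|---|---|
| Constant schedules, Lipschitz analysis (Section 2.1) | $O(H/\varepsilon)$ | $\tilde O(H/\varepsilon^3)$ |
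| Constant schedules (Proposition 5.5) | $\Theta(H/\sqrt\varepsilon)$ | $\tilde\Theta(H/\varepsilon^2)$ |
| General schedules (Theorem 5.1) | $\tilde\Theta(H\,\Psi_1(\varepsilon))$ | $\tilde\Theta(H/\varepsilon^2)$ |
| Individual randomization allowed | $1$ | $\tilde\Theta(H/\varepsilon^2)$ |

### 5.2 Shared Records vs. Estimation Error

A schedule $a$ is *compatible* with a record, written $a\sim\tau$, if $D_t=\mathbf 1\{X_t\ge\varphi(a_t,Z_t)\}$ for all $t$. Fix schedules $a^1,\dots,a^K$, with repetitions allowed, and let $M(\tau)$ count those compatible with $\tau$. Given $n$ records $\tau_{i1},\dots,\tau_{in}$ from each schedule $a^i$, define

$$\hat V_\ell(\theta):=\frac1n\sum_{i=1}^K\sum_{j=1}^n\frac{\ell(\tau_{ij})\,\mathbf 1\{\theta\sim\tau_{ij}\}}{M(\tau_{ij})}.$$

Computing this requires no knowledge of the dynamics. Its bias and variance are governed by

$$\operatorname{miss}(\theta):=P_\theta(M=0),\qquad v(\theta):=\mathbb E_\theta\big[\mathbf 1\{M\ge1\}/M\big],$$

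with the convention $0/0=0$.

**Proposition 5.2.**

1. Even without the density bound, $\mathbb E\hat V_\ell(\theta)=\mathbb E_\theta[\ell\,\mathbf 1\{M\ge1\}]$. Hence $0\le V_\ell(\theta)-\mathbb E\hat V_\ell(\theta)\le\operatorname{miss}(\theta)$.
2. Let $\varepsilon,\delta,\bar v\in(0,1]$, and suppose that $\operatorname{miss}\le\varepsilon/2$ and $v\le\bar v$ on $\Theta$. Then $\sup_\theta|\hat V_\ell(\theta)-V_\ell(\theta)|\le\varepsilon$ with probability at least $1-\delta$, provided

$$n\ge128\Big(\frac{\bar v}{\varepsilon^2}+\frac1\varepsilon\Big)\Big(d\ln\frac{16K\Lambda}{\varepsilon\bar v}+\ln\frac4\delta\Big).$$

Taking $\ell\equiv1$ shows that $\operatorname{miss}(\theta)$ can itself be estimated. Stakeholders can therefore bound the bias from the data, in the manner of Manski (1990), without trusting the density bound.

### 5.3 Close Calls vs. Number of Deployments

A *covering array of strength $m$* is a binary matrix in which every set of $m$ columns displays all $2^m$ patterns. For $\varepsilon\in(0,1]$, set

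$$k:=1+\big\lceil\sqrt{2d\log_2(2/\varepsilon)}\big\rceil,\qquad H':=\max\{H,k\},\qquad R:=\lceil k\ln(2H')\rceil.$$

For each $m\le k$ there is such an array $A_m$ with $H'$ columns and at most $2^mR$ rows (Appendix A.2).

**The multiscale plan.** For each level $m=1,\dots,k$:

1. Divide $\Theta$ into $q_m^d$ equal cubes, where $q_m:=\lceil\Lambda\,2^{(k-m)/d}\rceil$.
2. For each cube and each row of $A_m$, deploy one schedule. In round $t$ it uses the cube's lowest corner if the row's $t$-th entry is $0$, and its highest corner otherwise.

From one level to the next, the number of cubes roughly halves and the number of rows roughly doubles. All levels therefore fit the same budget.

**Proposition 5.3.** The multiscale plan has $K\le kR(2\Lambda)^d2^k$ schedules. For every $\theta\in\Theta$,

$$\operatorname{miss}(\theta)\le2^{-k(k-1)/(2d)}\le\varepsilon/2,\qquad v(\theta)\le e\,2^{-k}.$$

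The cost is exponential in $k$, while the bias is exponentially small in $k^2$. This gives the rate $\Psi_d$. The factor $2^{-k}$ in the variance cancels the factor $2^k$ in the number of cohorts, which gives the bound on the number of DS.

### 5.4 Unseen Records vs. Hidden Dominance

The hard instances use the *selective* DM cost of Valdrighi et al., rescaled to $0$ for a repaid loan, $1/2$ for a rejection and $1$ for a default. The DS cost is $1$ for a rejection and $0$ otherwise. Both are evaluated in the last round, and fairness is Rawlsian.

**Proposition 5.4.** Take separate thresholds and $\varepsilon\le4^{-d}/24$. Let $\kappa\ge1$ be the largest integer with $2^{-d\kappa(\kappa+3)/2}\ge12\varepsilon$, and let $H-1\ge d(\kappa+6)$. In each case below, there is an instance with $\bar p=1$ on which the learner's output is $\varepsilon$-dominated with probability at least $1/2$.

1. The learner is deterministic, observes exact laws, and
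$$K+1\le\frac12\Big(\frac{h\,2^\kappa}{\kappa+4}\Big)^d,\qquad h:=\Big\lfloor\frac{H-1}{d(\kappa+1)}\Big\rfloor.$$
2. The learner may draw its schedules at random, observes exact laws, and $K+1\le\frac14\big(2^\kappa/(\kappa+1)\big)^d$.
3. The learner makes each individual decision by an arbitrary adaptive randomized rule, and enrolls $N\le\big(\tfrac14\lfloor(H-1)/d\rfloor\big)^d/(1152\,\varepsilon^2)$ DS.

Case 2 includes all learners that deploy schedules on finite cohorts, since samples can be simulated from exact laws. The bound in case 1 also applies to estimation from any plan fixed in advance, whatever its cohort sizes.

### 5.5 Constant Schedules and the Steady State

A DM may be unable to change its threshold during a deployment. This forces polynomially many deployments, but needs no more DS up to logarithmic factors.

**Proposition 5.5.** Let $d=1$ and $q:=\lceil\Lambda/\sqrt\varepsilon\rceil$. The constant schedules $0,1/q,\dots,1$ satisfy $\operatorname{miss}\le\varepsilon/2$ and $v\le\Lambda(2+\ln q)/q$. They therefore achieve accuracy $\varepsilon$ with $\tilde O(H/\varepsilon^2)$ DS.

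Conversely, let $\varphi(\theta,z)=\theta$ and $\varepsilon\le1/24$. A deterministic learner with exact laws that uses only constant schedules returns an $\varepsilon$-dominated policy on some instance if $K+2\le\lfloor(H-1)/2\rfloor/(10\sqrt\varepsilon)$.

Separate cohorts are not essential either. Let Assumption 3.1 hold for all $t\ge1$. After each round, each DS independently leaves with probability $1-\gamma$ and is replaced by a newcomer. If $c_t\in[0,1]$ is an observed cost in a DS's $t$-th round, the steady-state loss is

$$V^\infty(\theta):=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_\theta[c_t].$$

In each calendar round, the DM announces one policy for everybody. It observes the exact law of the records of those who entered since it began. Let $T(\varepsilon)$ be the least number of rounds in which some learner, possibly randomized, estimates $V^\infty$ uniformly within $\varepsilon$ with probability at least $2/3$ on every instance.

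**Corollary 5.6.** For separate thresholds and fixed $d$, $\bar p$ and $\gamma\in(0,1)$, as $\varepsilon\to0$,

$$\log_2T(\varepsilon)=\sqrt{2d\log_2(1/\varepsilon)}+O(\log\log(1/\varepsilon)).$$

The upper bound holds for every family in Section 3.1.

## 6 Analysis of the Lending Example

We illustrate the estimator with two exact calculations. We report no simulations.

**One step.** Let $H=2$ and take the pre-deployment PO set. Deploy the four schedules that use $\theta_{(\lambda_0)}$ or $\theta_{(\lambda_1)}$ in each round. Any decision of an intermediate policy agrees with one of these two, so $\operatorname{miss}\equiv0$. Four deployments thus identify which weights are dominated within $[\lambda_0,\lambda_1]$, whatever the dynamics. Likewise, $2^H$ deployments always suffice, which is why the lower bounds need a condition on $H$.

**Many steps.** In one FICO experiment of Valdrighi et al., a repayment, a default and a rejection change the score by $75$, $-150$ and $-50$. With fresh noise of bounded density in each score, Theorem 5.1 applies directly.

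Without noise or clipping, the conditional density bound fails, but estimation becomes easier. All scores of one DS differ by multiples of $25$, so at most one distinct value lies in any interval $[c,c+25)$. A record generated by a threshold in $[c,c+25]$ is therefore compatible with one of the two endpoints. By Proposition 5.2(1), the 23 constant thresholds $300,325,\dots,850$ give unbiased estimates for all pairs of group thresholds in that range, at every horizon.

## 7 Conclusion and Future Work

The post-deployment trade-off can be learned under general individual dynamics, using only deterministic policies from an agreed family. We determined the number of deployments and the number of DS this takes, up to logarithmic factors, and one plan attains both.

These are worst-case rates. We did not optimize the logarithmic factors, and at moderate accuracy the grid of Proposition 5.5 uses fewer deployments than the multiscale plan. For randomly drawn schedules, our deployment bounds match in $\varepsilon$ but leave the dependence on $H$ open. Interactions between DS, strategic responses to the announced rule, and drift between cohorts all lie outside Assumption 3.1.

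## Ethical Considerations Statement

Avoiding lotteries does not make an experiment harmless. People who apply at different times face different thresholds, and a loan can hurt a borrower who defaults. The admissible family should be agreed with those affected. Scores may encode past discrimination, and group-specific thresholds may be unlawful in some applications.

## Generative AI Usage Statement

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked.

## A Proofs

Round $t$ is *$w$-close* for $\theta$ if $|X_t-\varphi(\theta,Z_t)|\le w$. By Assumption 3.1, under any schedule,

$$P(\text{round }t\text{ is }w\text{-close for }\theta\mid\text{earlier record})\le2\bar pw.\tag{1}$$

Since $\varphi$ is Lipschitz, in a round that is not $w$-close every policy within distance $w$ of $\theta$ decides as $\theta$ does.

### A.1 Proof of Proposition 5.2

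We begin with a common reference measure.

**Lemma A.1.** There is a finite measure $\nu$ on records such that $P_a(d\tau)=\mathbf 1\{a\sim\tau\}\,\nu(d\tau)$ for every schedule $a$.

*Proof.* Let $\nu$ be the sum, over all $2^H$ decision sequences, of the law of the record when that sequence is imposed. Thus $\nu$ is the product of the kernels of Assumption 3.1 with counting measure on each $D_t$. The law $P_a$ is the same product, with the $t$-th counting measure multiplied by the indicator that $D_t$ is the decision of $a_t$. The product of these indicators is $\mathbf 1\{a\sim\tau\}$. ∎

For $f(\tau)\in[0,1]$, write $S(f):=\frac1n\sum_{i,j}f(\tau_{ij})/M(\tau_{ij})$. This is a sum of independent terms in $[0,1/n]$. Lemma A.1 gives $\sum_iP_{a^i}=M\nu$, so

$$\mathbb ES(f)=\int_{M\ge1}f\,d\nu,\qquad\operatorname{Var}S(f)\le\frac1n\int_{M\ge1}\frac{f^2}{M}\,d\nu.\tag{2}$$

Take $f_\theta:=\ell\,\mathbf 1\{\theta\sim\tau\}$, so that $S(f_\theta)=\hat V_\ell(\theta)$. Then (2) and Lemma A.1 prove the first part, and show that $\operatorname{Var}S(f_\theta)\le v(\theta)/n$.

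For the second part, let $q:=\lceil8K\Lambda/(\varepsilon\bar v)\rceil\le16K\Lambda/(\varepsilon\bar v)$. Choose a net of $q^d$ points such that every $\theta$ is within $1/q$ of one of them. For a net point $\theta'$, let $b_{\theta'}(\tau)$ indicate that some round is $1/q$-close for $\theta'$. By (1) and (2),

$$\mathbb ES(b_{\theta'})\le K\Lambda/q\le\varepsilon\bar v/8,\qquad\operatorname{Var}S(b_{\theta'})\le\mathbb ES(b_{\theta'})/n\le\bar v/n.$$

By Bernstein's inequality, each of the $2q^d$ sums $S(f_{\theta'})$ and $S(b_{\theta'})$ deviates from its mean by more than $\varepsilon/8$ with probability at most

$$2\exp\Big(-\frac{n}{128\bar v/\varepsilon^2+16/(3\varepsilon)}\Big)\le\frac{\delta}{2q^d}.$$

Suppose none of them does. If $\theta$ is within $1/q$ of $\theta'$, then $|f_\theta-f_{\theta'}|\le b_{\theta'}$. Hence

$$|S(f_\theta)-\mathbb ES(f_\theta)|\le|S(f_{\theta'})-\mathbb ES(f_{\theta'})|+S(b_{\theta'})+\mathbb ES(b_{\theta'})\le\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8.$$

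The bias adds at most $\varepsilon/2$. ∎

### A.2 Proof of Proposition 5.3

**Lemma A.2.** Let $\theta$ lie in a cube of side $w$, and let $\theta\sim\tau$. One can assign either the lowest or the highest corner to each $w$-close round so that the following holds. Every schedule that uses only these two corners and follows the assignment is compatible with $\tau$.

*Proof.* In a round that is not close, both corners decide as $\theta$ does. In any round, monotonicity places $\varphi(\theta,Z_t)$ between the thresholds of the two corners. If $\theta$ accepts, so does the corner with the lower threshold. If $\theta$ rejects, so does the other corner. ∎

**Size.** Draw $2^mR$ rows uniformly from $\{0,1\}^{H'}$. The probability that some pattern is absent from some set of $m$ columns is at most

$$(2H')^m(1-2^{-m})^{2^mR}<(2H')^me^{-R}\le1.$$

So $A_m$ exists. Since $q_m\le2\Lambda\,2^{(k-m)/d}$, level $m$ has at most $(2\Lambda)^d2^{k-m}\cdot2^mR$ schedules. Summing over the $k$ levels bounds $K$.

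**Missed records.** Let $\tau$ be generated by $\theta$. If at most $m$ rounds are $1/q_m$-close, then some row of $A_m$ follows the assignment of Lemma A.2, and $M(\tau)\ge1$.

So if $M(\tau)=0$, then for every $m\le k$ more than $m$ rounds are $1/q_m$-close. Choosing successively, we obtain *distinct* rounds $t_1,\dots,t_k$ such that $t_m$ is $1/q_m$-close. For a fixed tuple of distinct rounds, applying (1) in chronological order bounds the probability of this event by $\prod_m2\bar p/q_m$. There are at most $H^k$ tuples, so

$$\operatorname{miss}(\theta)\le\prod_{m=1}^k\frac{\Lambda}{q_m}\le\prod_{m=1}^k2^{-(k-m)/d}=2^{-k(k-1)/(2d)}.$$

This is at most $\varepsilon/2$ because $(k-1)^2\ge2d\log_2(2/\varepsilon)$.

**Variance.** Let $J$ be the number of $1/q_k$-close rounds. Suppose $J\le k$, and extend these rounds to a set of $k$ columns of $A_k$. The assignment of Lemma A.2 has $2^{k-J}$ completions on these columns, and each appears in a different row. Thus $M\ge2^{k-J}$.

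It follows that $\mathbf 1\{M\ge1\}/M\le2^{J-k}$, an inequality that is trivial when $J>k$. By (1), each round is $1/q_k$-close with conditional probability at most $1/H$. Therefore

$$v(\theta)\le2^{-k}\,\mathbb E_\theta2^J\le2^{-k}(1+1/H)^H\le e\,2^{-k}.\qquad∎$$

### A.3 Proof of Proposition 5.4

**The instances.** Both groups follow the same dynamics. Each round has a fixed category, specified below; unspecified rounds have category $1$. For $t<H$, the score $X_t$ is uniform on $[0,1]$, independently of the past. All labels are observed, and $Y_t\sim\operatorname{Bern}((X_t+1)/4)$.

Call $(X_t,D_t)_{t<H}$ the *prefix* of a record. An instance is given by a measurable set $W$ of prefixes and a number $\eta\in[0,1/2]$. The last score is uniform on $[2,3]$ with probability $\frac12+\eta\mathbf 1\{\text{prefix}\in W\}$, and uniform on $[-1,0)$ otherwise. All conditional densities are at most $1$. The *null instance* has $W=\emptyset$.

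In the last round, every policy accepts exactly the scores in $[2,3]$, and these DS default with probability $1/8$. Hence

$$\mathcal F(\theta)=\tfrac12-\eta P_\theta(W),\qquad\mathcal L(\theta)=\tfrac12-\tfrac38\big(\tfrac12+\eta P_\theta(W)\big).$$

An output $\hat\theta$ is therefore $\varepsilon$-dominated by a policy $\xi$ whenever

$$\eta\big(P_\xi(W)-P_{\hat\theta}(W)\big)\ge3\varepsilon.\tag{3}$$

A schedule *reaches* $W$ if it is compatible with some prefix in $W$. If $a$ does not reach $W$, then $P_a$ is the same as in the null instance. Put $p:=2^{-d\kappa(\kappa+3)/2}\ge12\varepsilon$.

**Lemma A.3.** Let $\zeta$ be uniform on $[1/4,3/4]$ and let $\sigma_1,\dots,\sigma_\kappa$ be uniform signs, all independent. Let $s_j=w2^{-j}$ with $w>0$. For any reals $u_1,\dots,u_\kappa$ and any measurable $f$ with values in $[0,1]$,

$$\mathbb E\Big[f(\zeta)\prod_{j=1}^\kappa\mathbf 1\{\sigma_j(u_j-\zeta)\le s_j\}\Big]\le2^{-\kappa}\big(\mathbb Ef(\zeta)+2\kappa w\big).$$

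*Proof.* Let $I_j:=\mathbf 1\{|u_j-\zeta|\le s_j\}$. Averaging over the signs turns the product into $2^{-\kappa}\prod_j(1+I_j)$. Moreover,

$$\prod_j(1+I_j)=1+\sum_jI_j\prod_{j'<j}(1+I_{j'})\le1+\sum_j2^{j-1}I_j.$$

Now use $f\le1$ and $\mathbb EI_j\le4s_j=4w2^{-j}$. ∎

We prove case 2 first, since case 1 refines it.

**Case 2.** Let $\eta=1/2$ and $s_j=2^{-j-1}$. Give each category $i$ its own rounds $t(i,1),\dots,t(i,\kappa)$. Draw $\xi$ uniformly from $[1/4,3/4]^d$, together with independent uniform signs $\sigma_{ij}$. Let $W$ consist of the prefixes such that, for all $i$ and $j$,

$$0<\sigma_{ij}(X_{t(i,j)}-\xi^i)\le s_j\quad\text{and}\quad D_{t(i,j)}=\mathbf 1\{\sigma_{ij}=+1\}.$$

Then $P_\xi(W)=\prod_js_j^d=p$.

Write $a_t^i$ for the $i$-th coordinate of $a_t$. A schedule reaches $W$ only if $\sigma_{ij}(a^i_{t(i,j)}-\xi^i)\le s_j$ for all $i,j$. Apply Lemma A.3 to each coordinate, with $w=1/2$ and $f=1$. A fixed schedule then reaches $W$ with probability at most $((\kappa+1)2^{-\kappa})^d$.

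Run the learner on the null instance, and regard its output $\hat\theta$ as one more schedule. These $K+1$ schedules are independent of $(\xi,\sigma)$. With probability at least $3/4$, none of them reaches $W$. On that event, induction over deployments shows that the learner, given the same random seed, behaves identically on the instance $W$. Also $P_{\hat\theta}(W)=0$, so (3) holds. By averaging, the learner fails with probability at least $3/4$ for some fixed $(\xi,\sigma)$.

**Case 1.** Let $\eta=1/2$ and $s_j=2^{-j-1}/h$. Give each category $i$ its own blocks $(i,0),\dots,(i,\kappa)$ of $h$ rounds each. Run the learner on the null instance. Let $W$ be the set of prefixes compatible with none of its $K$ schedules and not with its output. The learner behaves identically on the instance $W$, and $P_{\hat\theta}(W)=0$. By (3), it suffices to find $\xi$ with $P_\xi(W)\ge p/2$.

Draw $\xi$ uniformly from $[1/4,3/4]^d$ and generate a prefix under $\xi$. Let $E$ be the event that each block $(i,j)$ with $j\ge1$ contains a score within $s_j$ of $\xi^i$. Since $s_j\le1/4$ and $2hs_j\le1$,

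$$P(E\mid\xi)=\prod_j\big(1-(1-2s_j)^h\big)^d\ge\prod_j(hs_j)^d=p.$$

This probability does not depend on $\xi$.

On $E$, let $t(i,j)$ be the first such round of block $(i,j)$, and let $\sigma_{ij}$ be the sign of $X_{t(i,j)}-\xi^i$. Given $\xi$ and $E$, the signs are independent and uniform. They are also independent of the rounds $t(i,j)$, whose law does not depend on $\xi$. So, given $E$ and these rounds, $\xi$, the signs and the scores in the blocks $(i,0)$ are independent and uniform.

A schedule $a$ compatible with the prefix must satisfy $\sigma_{ij}(a^i_{t(i,j)}-\xi^i)\le s_j$ for all $i,j$. It must also agree with $\xi$ throughout each block $(i,0)$. Given $\xi$, this agreement has probability

$$f_i(\xi^i)=\prod_{t\in(i,0)}\big(1-|a_t^i-\xi^i|\big)\le\frac1h\sum_{t\in(i,0)}\big(1-|a_t^i-\xi^i|\big)^h,$$

by the inequality of arithmetic and geometric means. As $\xi^i$ has density at most $2$, we get $\mathbb Ef_i(\xi^i)\le4/(h+1)$. Lemma A.3 with $w=1/(2h)$, applied to each coordinate, gives

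$$P(a\text{ is compatible with the prefix}\mid E)\le\Big(\frac{\kappa+4}{h\,2^\kappa}\Big)^d.$$

A union bound over the $K+1$ schedules yields $P(W\mid E)\ge1/2$. Hence $P_\xi(W)\ge p/2$ for some $\xi$.

For a plan fixed in advance, the null instance and the instance $W$ give identically distributed data, while their values of $\mathcal F(\xi)$ differ by at least $3\varepsilon$. No estimator is then $\varepsilon$-accurate with probability above $1/2$ on both.

**Case 3.** Let $\eta=6\varepsilon\le1/4$, and now let $h=\lfloor(H-1)/d\rfloor\ge6$. Give each category one block of $h$ consecutive rounds. Draw $\xi$ uniformly from $[0,1]^d$. Let $W_\xi$ consist of the prefixes whose decisions in these blocks are those of $\xi$. Then

$$P_\theta(W_\xi)=\prod_i(1-|\theta^i-\xi^i|)^h.$$

By (3), the output is $\varepsilon$-dominated unless $|\hat\theta^1-\xi^1|<(\ln2)/h$. On the null instance, $\hat\theta$ is independent of $\xi$, so this event has probability at most $2(\ln2)/6<1/4$.

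Let $\mathbb P_0$ and $\mathbb P_\xi$ be the laws of the whole experiment on the two instances. Let $N_\xi$ count the DS who reach round $H$ with a prefix in $W_\xi$. The instances differ only in the last score of these DS. By the chain rule,

$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\xi)=-\tfrac12\ln(1-4\eta^2)\,\mathbb E_0N_\xi\le4\eta^2\,\mathbb E_0N_\xi.$$

We next average $N_\xi$ over $\xi$. Fix one DS, and complete their prefix arbitrarily if the learner abandons them. The set of $\xi$ whose $W_\xi$ contains this prefix is a product of $d$ intervals.

During block $i$, let $y$ be the current length of the $i$-th interval, starting from $1$. The next score is independent of all that the learner has seen, and falls inside the interval with probability $y$. In that case the decision keeps one of two pieces, the larger of which has mean length $3y/4$. Otherwise the length does not increase. So the next length has conditional mean at most $y-y^2/4$.

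Let $\mu_t$ be the mean length after $t$ rounds of the block, given everything before the block. Jensen's inequality gives $\mu_{t+1}\le\mu_t-\mu_t^2/4$. Hence $1/\mu_{t+1}\ge1/\mu_t+1/4$, and $\mu_h\le4/h$. Conditioning block by block, the expected volume is at most $(4/h)^d$. The average of $\mathbb E_0N_\xi$ over $\xi$ is therefore at most $N(4/h)^d$.

By the inequalities of Pinsker and Jensen, the success probability averaged over $\xi$ is at most

$$\tfrac14+\sqrt{2\eta^2N(4/h)^d}\le\tfrac14+\sqrt{72/1152}=\tfrac12.\qquad∎$$

### A.4 Proof of Proposition 5.5

**Upper bound.** By Lemma A.2, a record of $\theta$ with at most one $1/q$-close round is compatible with a grid point adjacent to $\theta$. By (1),

$$\operatorname{miss}(\theta)\le\binom H2(2\bar p/q)^2\le\varepsilon/2.$$

For $1\le j\le q$, at least $j+1$ grid points lie within $(j+1)/q$ of $\theta$. They are all compatible unless some round is $(j+1)/q$-close. Thus $P_\theta(M\le j)\le\Lambda(j+1)/q$. Summation by parts gives

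$$v(\theta)\le\frac1{q+1}+\sum_{j=1}^q\frac{P_\theta(M\le j)}{j(j+1)}\le\frac{\Lambda(2+\ln q)}{q}.$$

Proposition 5.2 with $K=q+1$ now gives $nK=\tilde O(\Lambda/\varepsilon^2+q/\varepsilon)=\tilde O(H/\varepsilon^2)$.

**Lower bound.** Use the instances of Appendix A.3 with $\eta=1/2$. On the null instance, the learner's $K$ thresholds and its output avoid some open interval $(\xi-w,\xi+w)\subset[0,1]$ with $w=1/(2K+4)$. Let $W$ consist of the prefixes that have both an accepted and a rejected score in this interval. None of the $K+1$ constant schedules reaches $W$.

Let $h=\lfloor(H-1)/2\rfloor$. Under $\xi$, the prefix lies in $W$ if one of the first $h$ scores falls in the left half of the interval and one of the next $h$ falls in the right half. The hypothesis on $K$ gives $hw\ge5\sqrt\varepsilon$, so

$$P_\xi(W)\ge\big(1-(1-w)^h\big)^2\ge\tfrac14\min\{1,hw\}^2\ge6\varepsilon.$$

Thus (3) holds. ∎

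### A.5 Proof of Corollary 5.6

**Upper bound.** Let $H=\lceil\ln(2/\varepsilon)/(1-\gamma)\rceil$ and $\ell=(1-\gamma)\sum_{t\le H}\gamma^{t-1}c_t$. Then $|V^\infty-V_\ell|\le\gamma^H\le\varepsilon/2$.

Announce the schedules of the multiscale plan one after another. Departures are independent of records. So the DS who enter at the start of schedule $a$ and stay for $H$ rounds have records with law $P_a$. These laws determine $\mathbb E\hat V_\ell$, which is within $\varepsilon/2$ of $V_\ell$ by Propositions 5.2 and 5.3. Hence $T(\varepsilon)\le KH$, and $\log_2(KH)=k+O(\log\log(1/\varepsilon))$.

**Lower bound.** Use the random instance from case 2 of Appendix A.3 with $H=d\kappa+1$, for a value of $\kappa$ chosen below. After round $H$, let scores again be uniform on $[0,1]$. Let $c_t$ indicate rejection. The values of $V^\infty(\xi)$ on this instance and on the null instance differ by

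$$\tfrac12(1-\gamma)\,\gamma^{d\kappa}\,2^{-d\kappa(\kappa+3)/2}.$$

Choose the largest $\kappa$ for which this exceeds $2\varepsilon$. Then $d\kappa=\sqrt{2d\log_2(1/\varepsilon)}-O(1)$.

In $T$ rounds, $T$ cohorts enter. Each faces one schedule, which we complete arbitrarily if it is unfinished. Suppose $T\le\frac14(2^\kappa/(\kappa+1))^d$. With probability at least $3/4$, none of the schedules from the run on the null instance reaches $W$. Induction over calendar rounds then shows that the two runs coincide, and their common output cannot be accurate for both instances.

The two success probabilities, the second averaged over $(\xi,\sigma)$, therefore sum to at most $5/4<4/3$. So the learner succeeds with probability below $2/3$ on some instance. This proves $\log_2T(\varepsilon)\ge d\kappa-d\log_2(\kappa+1)-2$. ∎

### A.6 Formal Statement of Theorem 5.1 and Proof

**Theorem A.4.** There are constants $C,c>0$, depending only on $d$ and $\bar p$, with the following properties.

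1. Let $\varepsilon,\delta\in(0,1)$. For every family in Section 3.1 there is a plan, fixed in advance, with
$$K\le C\,H^d\,\Psi_d(\varepsilon)\,\ln^2\frac{2H}\varepsilon,\qquad N\le C\,\frac{H^d}{\varepsilon^2}\,\ln^3\frac{2H}{\varepsilon\delta}.$$
Under Assumption 3.1, with probability at least $1-\delta$, its estimates satisfy $|\hat{\mathcal L}-\mathcal L|\le\varepsilon/4$ and $|\hat{\mathcal F}-\mathcal F|\le\varepsilon/2$ on $\Theta$. On that event, no policy that is Pareto-optimal for the estimates is $\varepsilon$-dominated.
2. Take separate thresholds, $\varepsilon\le4^{-d}/24$ and $H\ge1+6d+\log_2\Psi_d(\varepsilon)$. Suppose that on every instance a learner returns, with probability above $1/2$, a policy that is not $\varepsilon$-dominated.
   - If it is a deterministic function of exact laws, then $K+1\ge c\,\big(H/\ln(1/\varepsilon)\big)^d\,\Psi_d(\varepsilon)$.
   - If it may draw its schedules at random, then $K+1\ge c\,\Psi_d(\varepsilon)/\ln^{d/2}(1/\varepsilon)$.
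   - However it makes decisions, $N\ge c\,H^d/\varepsilon^2$.

*Proof.* For the first part, build the multiscale plan for accuracy $\varepsilon/4$. Then $2^k=O(\Psi_d(\varepsilon))$ and $kR=O(\ln^2(2H/\varepsilon))$, so Proposition 5.3 bounds $K$.

Put $n$ DS from each group in each cohort. Here $n$ is the least integer allowed by Proposition 5.2 for accuracy $\varepsilon/4$, failure probability $\delta/4$ and $\bar v=e2^{-k}\le1$. Then

$$N=2nK=O\Big(kR\,H^d\Big(\frac1{\varepsilon^2}+\frac{2^k}\varepsilon\Big)\ln\frac{2H}{\varepsilon\delta}\Big).$$

The inequality $\sqrt{2dx}\le d/2+x$ gives $\Psi_d(\varepsilon)\le2^{d/2}/\varepsilon$, and the bound on $N$ follows.

Assumption 3.1 holds conditionally on each group. Apply Proposition 5.2 to both losses in both groups. With probability at least $1-\delta$, all four estimates are uniformly within $\varepsilon/4$. Averaging with the group proportions gives $\hat{\mathcal L}$. Taking the maximum or the absolute difference of the estimated group losses gives $\hat{\mathcal F}$. Both have the stated accuracy.

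The estimates take finitely many values, so a Pareto-optimal policy for them exists. If $\theta'$ $\varepsilon$-dominates $\theta$, then both estimates are strictly smaller at $\theta'$. Hence $\theta$ is not Pareto-optimal for the estimates.

For the second part, the definition of $\kappa$ in Proposition 5.4 gives

$$\sqrt{2d\log_2\tfrac1{12\varepsilon}}-\tfrac52d\ \le\ d\kappa\ \le\ \sqrt{2d\log_2\tfrac1\varepsilon}.$$

The right inequality shows that $H-1\ge d(\kappa+6)$ and $\kappa^2=O(\ln(1/\varepsilon))$. The left inequality shows that $2^{d\kappa}=\Omega(\Psi_d(\varepsilon))$. Substituting into the three cases of Proposition 5.4, and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, gives the three bounds. ∎
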